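# Finding the Best Edge to Add to a Graph in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy total resistance (GTR) rewiring improves the connectivity of a graph by repeatedly inserting the edge that lowers its total effective resistance the most. The gain of any one candidate is cheap to estimate, but there are quadratically many candidates. We ask whether this quadratic search is necessary. We give a randomized algorithm that, on any connected graph with $n$ vertices and $m$ edges, finds a new edge achieving a $1-\varepsilon$ fraction of the best possible gain in time $m\cdot\mathrm{poly}(\log n,1/\varepsilon)$. We obtain the same bound for finding the farthest pair of vertices in biharmonic distance. Both algorithms rest on one fact: a typical endpoint of a good edge can be moved along a random walk at almost no loss. In contrast, we show that finding the exactly best edge takes essentially quadratic time under the Strong Exponential Time Hypothesis.

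## 1 Introduction

A graph neural network (GNN) passes messages along edges, and bottlenecks in the graph can keep distant nodes from influencing each other. This is known as *oversquashing* (Alon & Yahav, 2021). Black, Wan, Nayyeri & Wang (2023) related oversquashing to effective resistance and proposed adding edges that reduce the *total resistance* $R_{\rm tot}$, the sum of the resistances between all pairs. Adding $\{u,v\}$ reduces it by

$$n\cdot\frac{B_{u,v}^2}{1+R_{u,v}},\tag{1}$$

where $R$ is the effective resistance and $B$ is the biharmonic distance. Their GTR heuristic repeatedly adds the pair that maximizes (1).

Black et al. note that Laplacian solvers and random projections bring the cost of an approximate step to $O(m\,\mathrm{polylog}\,n+n^2\,\mathrm{polylog}\,n)$. The first term pays for all of the linear algebra. The second pays only for looking at every pair, and on sparse graphs it dominates.

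In this paper, we ask whether the second term can be removed without giving up the quality of the chosen edge. There is reason for doubt. Maximizing the numerator of (1) is a farthest-pair problem in high dimension, the denominator favors close pairs, and the best pairs may already be edges. Nevertheless, the term can be removed on every graph.

**Contributions.**

- In Section 3, we find a non-adjacent pair whose biharmonic distance is within a factor $1-\varepsilon$ of the largest, in time $m\cdot\mathrm{poly}(\log n,1/\varepsilon)$.
- In Section 4, we prove our main result: the same time suffices to find a non-adjacent pair that maximizes (1) within a factor $1-\varepsilon$.
- In Section 5, we show that accuracy $1-n^{-2}$ requires time $m^{2-o(1)}$ for both problems, assuming the Strong Exponential Time Hypothesis (SETH).

The Appendix contains complete proofs.

**More on related work.** Greedy minimization of total resistance was studied earlier in network design (Summers et al., 2015), and several papers shorten its search. Monnig & Meyer (2016) use a local search over pairs. Predari et al. (2023) sample candidate pairs, spending about $n^2$ evaluations over all steps together. Neither method guarantees that the chosen edge is nearly the best.

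The closest work is that of Zhou, Zehmakan & Zhang (2025). They replace (1) by its numerator, which is the rate at which $R_{\rm tot}$ falls with the weight of the edge (Ghosh et al., 2008), and they search an approximate convex hull of the embedded vertices. Zhou & Zhang (2026) take the same approach to a related objective. The running time of this approach includes $n$ times the number of hull points. That number is small on many real networks, but not in general: in a star, every leaf is far from the convex hull of the other vertices. Generic algorithms for $(1+\varepsilon)$-approximate proximity problems in high dimension have exponents that tend to $2$ as $\varepsilon\to0$ (Alman et al., 2016). To our knowledge, ours are the first approximation schemes with nearly linear worst-case time, either for (1) or for its numerator.

Choosing many edges jointly is a different problem. It is NP-hard (Kooij & Achterberg, 2023), and recent preprints study bicriteria approximations (arXiv:2612.12105) and the limits of the greedy rule (arXiv:2612.14559).

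We borrow several techniques. Our sketches follow Spielman & Srivastava (2011). Analyzing a random sample by leaving one element out goes back to Clarkson (1995) and was used for leverage scores by Cohen et al. (2015). Durfee et al. (2018) use walks to randomly chosen terminals. Sampling the endpoints of many walks with one random forest rests on Wilson (1996); see also Avena & Gaudillière (2018). Our lower bound adapts the incidence-graph reduction used for the shortest-path diameter (Roditty & Vassilevska Williams, 2013).

## 2 Background

### 2.1 Resistance and Biharmonic Distance

Throughout, $G=(V,E)$ is simple, unweighted, connected and not complete. It has $n$ vertices, $m$ edges and Laplacian $L$. We write $\mathcal N(v)$ for the neighbors of $v$, and a ***non-edge*** is a pair of distinct non-adjacent vertices. The ***effective resistance***, ***biharmonic distance*** and ***score*** of a pair are

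$$R_{u,v}=(1_u-1_v)^TL^+(1_u-1_v),\qquad B_{u,v}=\|L^+(1_u-1_v)\|,\qquad s(u,v)=\frac{B_{u,v}^2}{1+R_{u,v}}.$$

Both $R$ and $B$ are metrics, with diameters $R_{\max}$ and $B_{\max}$.

We fix $\varepsilon\in(0,1)$ and put $\delta=\varepsilon/10^4$. The notation $O^*(\cdot)$ hides factors polynomial in $\log n$ and $1/\varepsilon$. We may assume $\varepsilon\ge1/n$, since otherwise exhaustive search takes $O^*(1)$ time. "With high probability" means with probability at least $1-n^{-C}$, for any constant $C$ chosen in advance.

### 2.2 Grounded Networks

Consider a connected weighted graph with Laplacian $\Delta$, effective resistance $\rho$, and a distinguished ***ground*** node $\partial$. Let $T$ be a set of nodes other than $\partial$. The ***Green's function*** $g_T$ is the inverse of $\Delta$ restricted to the nodes outside $T\cup\{\partial\}$, extended by zeros. It is symmetric and nonnegative. Let $\mu_x^T$ be the distribution of the first node of $T\cup\{\partial\}$ visited by the random walk from $x$, and let $\mathbb E_x^Tf=\sum_t\mu_x^T(t)f(t)$. We drop the superscript when it is clear.

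We use four standard facts; see Lyons & Peres (2016, Chapters 2 and 4).

**(N1)** For every $f$, we have $f(x)-\mathbb E_xf=\sum_yg_T(x,y)(\Delta f)(y)$.

**(N2)** If $u\notin T\cup\{\partial\}$, then $g_T(x,u)=g_T(u,u)\Pr_x[\text{the walk reaches }u\text{ before }T\cup\{\partial\}]$.

**(N3)** We have $\rho(x,y)\ge g_T(x,x)+g_T(y,y)-2g_T(x,y)$, with equality if $T=\emptyset$.

**(N4)** The Schur complement onto $S\cup\{\partial\}$ has conductances $c_{ut}=\mu_u^{S\setminus u}(t)/g_{S\setminus u}(u,u)$ for $u\in S$ and $t\in(S\setminus u)\cup\{\partial\}$. They are symmetric on $S$ and are at least the original conductances. The sum $\sum_{u\in S}c_{u\partial}$ is at most the total original conductance at $\partial$. By Foster's theorem, $\sum_{u\in S}\sum_tc_{ut}\rho(u,t)\le2|S|$.

### 2.3 Algorithmic Tools

**Solvers.** A symmetric diagonally dominant system with $O(m)$ nonzero entries and polynomially bounded condition number can be solved to relative error $\zeta$ in $O(m\,\mathrm{polylog}\,n\,\log(1/\zeta))$ time (Spielman & Teng, 2014). All our quantities are bounded by $\mathrm{poly}(n)$, and all our comparisons have inverse-polynomial slack. We therefore treat each solve as exact and charge it $O^*(m)$ time.

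**Sketches.** Fix $\mathrm{poly}(n)$ vectors and $\eta\in(0,1)$. A scaled random sign matrix $Z$ with $O(\eta^{-2}\log n)$ rows satisfies $|\langle Zx,Zy\rangle-\langle x,y\rangle|\le\eta\|x\|\|y\|$ for all pairs of them, with high probability (Achlioptas, 2003).

So for $\eta=\mathrm{poly}(\varepsilon)$, after $O^*(m)$ preprocessing, we can estimate any $B_{u,v}$ or $R_{u,v}$ within a factor $1\pm\eta$ in $O^*(1)$ time (Spielman & Srivastava, 2011). The same applies to the regularized distances used below. Estimating all distances from one vertex gives numbers $\bar B\in[B_{\max},3B_{\max}]$ and $\bar R\in[R_{\max},3R_{\max}]$.

**Spanning trees.** Give each spanning tree of a weighted graph probability proportional to the product of its conductances. This distribution can be sampled to total variation error $\zeta$ in $O(m\log m\log(m/\zeta))$ time (Anari et al., 2021). The tree path from $u$ to $\partial$ is distributed as the loop erasure of a random walk from $u$ to $\partial$ (Wilson, 1996).

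## 3 Biharmonic Distance and Random Walks

We begin with the numerator of the score. This also settles the main problem when all resistances are small.

**Theorem 3.1.** *In $O^*(m)$ time we can find a non-edge $\{u,v\}$ such that, with high probability, $B_{u,v}^2\ge(1-\varepsilon)B_{x,y}^2$ for every non-edge $\{x,y\}$.*

*Sketch of proof of Theorem 3.1.* We first replace the columns of $L^+$ by nonnegative vectors. Define

$$\lambda=\frac{\delta}{\sqrt n\,\bar B},\qquad\beta=\frac{2\bar B^2}{\delta^2},\qquad X_u=(L+\lambda I)^{-1}1_u .$$

Let $D(u,v)=\|X_u-X_v\|^2$ and $R^\lambda_{u,v}=(1_u-1_v)^T(L+\lambda I)^{-1}(1_u-1_v)$.

**Lemma 3.2.**

1. *$(1+\delta)^{-2}B_{u,v}^2\le D(u,v)\le B_{u,v}^2$ and $(1+\delta)^{-1}R_{u,v}\le R^\lambda_{u,v}\le R_{u,v}$.*
2. *Each $X_u$ is nonnegative and satisfies $\|X_u\|^2\le\beta$.*
3. *Some non-edge has $D(u,v)\ge\bar B^2/100$.*

Using a sketch, we split $V$ into $O(\delta^{-3})$ ***classes***, within each of which $\|X_u\|^2$ varies by at most $\delta\bar B^2$. Let $U$ be a nonempty subset of a class, and let $I_U$ be its diagonal indicator matrix. For $u,t\in U$, set

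$$\kappa=\frac{4\lambda n}{\delta^3|U|},\qquad p_U(u,t)=\kappa\,\big[(L+\lambda I+\kappa I_U)^{-1}\big]_{ut},\qquad e_U(u)=1-\sum_{t\in U}p_U(u,t).$$

Think of a walk from $u$ that dies at rate $\lambda$ everywhere and stops at rate $\kappa$ on $U$. It stops at $t$ with probability $p_U(u,t)$ and dies with probability $e_U(u)$. Call $(u,v)\in U\times V$ ***exposed*** if $\sum_{t\in U\cap\mathcal N(v)}p_U(u,t)\ge\delta/2$.

**Lemma 3.3.**

1. *At least half of the vertices $u\in U$ have $e_U(u)\le\delta^3/2$.*
2. *Suppose that $e_U(u)\le\delta^3$, that $D(u,v)>6\delta\bar B^2$, and that $(u,v)$ is not exposed. Then there are at least $\delta^4|U|/(12\sqrt n)$ vertices $t\in U$ such that $\{t,v\}$ is a non-edge and $D(t,v)\ge D(u,v)-6\delta\bar B^2$.*

**Lemma 3.4.** *In $O^*(m)$ time we can compute a list that contains all exposed pairs for $U$ with high probability.*

We apply Lemma 3.3 to each end of the optimal pair in turn. Either some nearly optimal non-edge is exposed, or nearly optimal non-edges have density about $1/\sqrt n\cdot1/\sqrt n$ in one of a few known product sets. In the second case, $O^*(n)$ random pairs contain one. See Appendix A.2. ∎

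## 4 Finding the Best Edge to Add

**Theorem 4.1.** *In $O^*(m)$ time we can find a non-edge $\{u,v\}$ such that, with high probability,*

$$R_{\rm tot}(G)-R_{\rm tot}(G\cup\{u,v\})\ \ge\ (1-\varepsilon)\big(R_{\rm tot}(G)-R_{\rm tot}(G\cup\{x,y\})\big)$$

*for every non-edge $\{x,y\}$.*

The argument of Section 3 loses an additive $O(\delta\bar B^2)$. That is too much here, because the best pair may have small resistance and a biharmonic distance far below $\bar B$. We need errors proportional to the resistance of the pair itself.

*Sketch of proof of Theorem 4.1.* Build a network from $G$ as follows. Join every vertex to a ground $\partial$ with conductance $\lambda$. Attach to every vertex $u$ a new leaf $u'$, called its ***terminal***, with conductance $2$.

Let $\Gamma=g_\emptyset$, and for any node $x$ let $X_x=(\Gamma(x,w))_{w\in V}$. This agrees with Section 3 on $V$, and it gives $X_{u'}=X_u$ and $X_\partial=0$. For $u\ne v$ we have $\rho(u,v)=R^\lambda_{u,v}$ and $\rho(u',v')=1+R^\lambda_{u,v}$. By Lemma 3.2, the ratio

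$$\hat s(u,v)=\frac{D(u,v)}{\rho(u',v')}\qquad\text{satisfies}\qquad(1+\delta)^{-2}s\le\hat s\le(1+\delta)s.\tag{2}$$

Call a pair ***$\theta$-hot*** if $\hat s(u,v)>\theta$. For a threshold $\theta>0$ and nodes $x,y$, define

$$k(x,y)=\langle X_x,X_y\rangle-\theta\,\Gamma(x,y),\qquad a(x)=k(x,x),$$
$$F(x,y)=a(x)+a(y)-2k(x,y)=\|X_x-X_y\|^2-\theta\rho(x,y).$$

A pair is $\theta$-hot exactly when $F(u',v')>0$. From here on we identify each vertex with its terminal and drop the primes, except in Appendix A.5. The coordinates of $X_x$ remain indexed by the original vertices.

For a set $T$ of terminals and a node $x$, let

$$b_T(x)=a(x)-\mathbb E_x^Ta+\beta\,\mu_x^T(\partial).$$

Fix a set $P$ of ***protected*** terminals. We say that $T$ ***covers*** a terminal $u\notin T$ if

$$b_T(u)\le\delta\theta\,g_T(u,u)\qquad\text{and}\qquad\sum_{v\in P}g_T(u,v)\le\delta\,g_T(u,u).\tag{3}$$

These conditions can be checked without knowing the best partner of $u$. They still guarantee that $u$ can be discarded.

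**Lemma 4.2.** *Suppose that $T$ covers $u$ and that $\{u,v\}$ is $(1+4\delta)\theta$-hot.*

1. *Some $t\in T$ forms a $\theta$-hot pair with $u$ or with $v$.*
2. *If $v\in P$, then some $t\in T$ forms a $\theta$-hot pair with $v$.*

Let $Q=\lambda n\beta=2\sqrt n\,\bar B/\delta$. A few random samples of size about $Q/\theta+|P|$ cover everything, unless they reveal a hot pair first.

**Lemma 4.3.** *There is an $O^*(m)$-time procedure $\mathrm{Sieve}(U,P,\theta)$ which, for a nonempty set $U$ of terminals, returns $o\in U$ and $T^*\subseteq U$ with $|T^*|=O^*(1+Q/\theta+|P|)$. With high probability, one of the following holds.*

1. *There is a $\theta$-hot pair in $T^*\times T^*$ or in $\{o\}\times U$.*
2. *Every $u\in U\setminus T^*$ is covered by some subset of $T^*$.*

A hot pair is useless if it is already an edge. The last lemma lets us assume that hot edges touch few vertices.

**Lemma 4.4.** *Let $S\subseteq V$ with $|S|\ge2Q/\theta$. If every vertex of $S$ lies in a $\theta$-hot pair inside $S$, then $S$ contains a $\theta$-hot non-edge.*

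We set aside the endpoints of hot edges and sieve twice. The first sieve captures one end of a hot non-edge. The second protects that end and captures the other. See Appendix A.6. ∎

**The algorithm.** If $\bar R<\delta$, use Theorem 3.1 with $\varepsilon/2$. Otherwise let $\theta_0=\bar B^2/(200(1+\bar R))$, and do the following for each $\theta=(1+\delta)^i\theta_0\le\bar B^2$, where $i=0,1,\dots$.

1. Estimate $\hat s$ on every edge within a factor $1\pm\delta/4$. Flag the edges whose estimate exceeds $(1-\delta/2)\theta$, and let $H$ be the set of their endpoints.
2. Let $N_0=\lceil2Q/((1-\delta)\theta)\rceil$. If $|H|\ge N_0$, take flagged edges one at a time until they span at least $N_0$ vertices. List all pairs of these vertices and go to the next $\theta$.
3. Let $U=V\setminus H$. Compute $(o_1,T_1)=\mathrm{Sieve}(U,\emptyset,(1+4\delta)\theta)$, and then $(o_2,T_2)=\mathrm{Sieve}(U,H\cup T_1,\theta)$.
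4. List all pairs inside $H\cup T_1\cup T_2$ and all pairs in $\{o_1,o_2\}\times U$.

If $U$ is empty, skip Step 3 and list only the pairs inside $H$. At the end, return the listed non-edge with the largest estimated score.

**Adding multiple edges.** Repeating the algorithm carries out $j$ steps of GTR, each within a factor $1-\varepsilon$ of the best available step, in $O^*(j(m+j))$ time.

## 5 Hardness of the Exact Problem

We use SETH in its form for randomized algorithms.

**Theorem 5.1.** *Assume SETH and let $\gamma>0$. No algorithm running in $O(m^{2-\gamma})$ time finds, with probability at least $2/3$, a non-edge whose score is within a factor $1-n^{-2}$ of the best. The same is true with $B_{u,v}^2$ in place of the score.*

In particular, the polynomial dependence on $1/\varepsilon$ in Theorems 3.1 and 4.1 cannot be made polylogarithmic.

*Sketch of proof of Theorem 5.1.* Take the incidence graph of a family of sets of equal size, and add many vertices adjacent to every element. The score of two sets then decreases with the size of their intersection. So the best edge joins two disjoint sets whenever there are any. See Appendix A.7. ∎

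## 6 Concluding Remarks

A step of GTR can be approximated to any fixed accuracy in nearly linear time, while under SETH an exact step needs essentially quadratic time. The algorithms use a property that general point sets lack: the coordinates of the biharmonic embedding are electrical potentials, so they obey a maximum principle.

**Limitations and future work.** Our results are theoretical, and we report no experiments. The hidden powers of $1/\varepsilon$ are large, so the algorithms are not practical as written. The guarantee concerns each greedy step and does not compare the final graph with the best set of $j$ edges. We leave open whether $j$ approximate steps can be carried out in $O^*(m+j)$ total time.

## References

- Achlioptas, D. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *JCSS*, 2003.
- Alman, J., Chan, T. M., and Williams, R. Polynomial representations of threshold functions and algorithmic applications. *FOCS*, 2016.
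- Alon, U. and Yahav, E. On the bottleneck of graph neural networks and its practical implications. *ICLR*, 2021.
- Anari, N., Liu, K., Oveis Gharan, S., Vinzant, C., and Vuong, T.-D. Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests. *STOC*, 2021.
- Avena, L. and Gaudillière, A. Two applications of random spanning forests. *J. Theoret. Probab.*, 2018.
- Black, M., Wan, Z., Nayyeri, A., and Wang, Y. Understanding oversquashing in GNNs through the lens of effective resistance. *ICML*, 2023.
- Clarkson, K. L. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
- Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. *ITCS*, 2015.
- Durfee, D., Gao, Y., Goranci, G., and Peng, R. Fully dynamic effective resistances. arXiv:1804.04038, 2018.
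- Ghosh, A., Boyd, S., and Saberi, A. Minimizing effective resistance of a graph. *SIAM Review*, 2008.
- Kooij, R. E. and Achterberg, M. A. Minimizing the effective graph resistance by adding links is NP-hard. *Oper. Res. Lett.*, 2023.
- Lyons, R. and Peres, Y. *Probability on Trees and Networks*. Cambridge University Press, 2016.
- Monnig, N. D. and Meyer, F. G. The resistance perturbation distance: a metric for the analysis of dynamic networks. arXiv:1605.01091, 2016.
- Predari, M., Berner, L., Kooij, R., and Meyerhenke, H. Greedy optimization of resistance-based graph robustness with global and local edge insertions. arXiv:2309.08271, 2023.
- Roditty, L. and Vassilevska Williams, V. Fast approximation algorithms for the diameter and radius of sparse graphs. *STOC*, 2013.
- Spielman, D. A. and Srivastava, N. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.
- Spielman, D. A. and Teng, S.-H. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.
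- Summers, T., Shames, I., Lygeros, J., and Dörfler, F. Topology design for optimal network coherence. *ECC*, 2015.
- Williams, R. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, 2005.
- Wilson, D. B. Generating random spanning trees more quickly than the cover time. *STOC*, 1996.
- Zhou, Xiaotian, Zehmakan, A. N., and Zhang, Z. Efficient algorithms for minimizing the Kirchhoff index via adding edges. arXiv:2503.21409, 2025.
- Zhou, Xinna and Zhang, Z. Minimizing total biharmonic distance in large graphs via link recommendation. *KDD*, 2026.
- *Graph augmentation for minimizing effective resistances using column subset selection.* arXiv:2612.12105, 2026.
- *Unbounded cost-ratio gaps and cost-gain separation for greedy Kirchhoff-index edge augmentation.* arXiv:2612.14559, 2026.

## A Proofs

### A.1 Proof of Lemma 3.2

*Part 1.* Since $\sum_{u<v}(1_u-1_v)(1_u-1_v)^T=nI-11^T$, we have $\sum_{u<v}B_{u,v}^2=n\operatorname{tr}\big((L^+)^2\big)$. Hence $\|L^+\|\le\sqrt n\,\bar B$, and every nonzero eigenvalue $\sigma$ of $L$ satisfies $\sigma\le\sigma+\lambda\le(1+\delta)\sigma$. Expanding $1_u-1_v$ in eigenvectors gives both claims.

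*Part 2.* The matrix $(L+\lambda I)^{-1}$ is a Green's function, so it is nonnegative. The average of the vectors $X_v$ is $1/(\lambda n)$ times the all-ones vector, and its squared norm is $\bar B^2/\delta^2$. The difference between $X_u$ and this average is orthogonal to the all-ones vector and has norm at most $\bar B$. So $\|X_u\|^2\le\bar B^2(1+\delta^{-2})\le\beta$.

*Part 3.* Let $B^\circ$ be the largest biharmonic distance of a non-edge. The eigenvalues of $L$ are at most $n$, so $B^\circ\ge\sqrt2/n$. If $L^c$ is the Laplacian of the complement of $G$, then

$$n(1_u-1_v)=L(1_u-1_v)+L^c1_u-L^c1_v .$$

Each of $L^c1_u$ and $L^c1_v$ is a sum of fewer than $n$ vectors $1_x-1_y$ with $\{x,y\}$ a non-edge. Applying $L^+$ and taking norms gives $nB_{u,v}\le\sqrt2+2nB^\circ\le3nB^\circ$. Thus $B^\circ\ge\bar B/9$, and Part 1 finishes the proof. ∎

### A.2 Proof of Theorem 3.1

*Proof of Lemma 3.3.* Let $M=(L+\lambda I)^{-1}$ and $M_\kappa=(L+\lambda I+\kappa I_U)^{-1}$. Both are symmetric and nonnegative, and

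$$M=M_\kappa+\kappa M_\kappa I_UM,\qquad 1=\lambda M_\kappa1+\kappa M_\kappa1_U.\tag{4}$$

The second identity gives $e_U(u)=\lambda(M_\kappa1)(u)\ge0$ and $\kappa M_\kappa1_U\le1$ entrywise. Therefore

$$\sum_{u\in U}e_U(u)=\lambda\,1^TM_\kappa1_U\le\lambda n/\kappa=\delta^3|U|/4,$$

and Part 1 follows from Markov's inequality.

The first identity gives $X_u\ge\sum_tp_U(u,t)X_t$ entrywise. It also gives

$$p_U(u,t)\le\kappa M_{ut}\le\kappa\sqrt\beta\le\frac{6\sqrt n}{\delta^3|U|}.\tag{5}$$

Because $X_v\ge0$ and $U$ lies in one class,

$$\begin{aligned}\sum_{t\in U}p_U(u,t)D(t,v)&\ge(1-e_U(u))\big(\|X_u\|^2+\|X_v\|^2\big)-\delta\bar B^2-2\langle X_u,X_v\rangle\\&\ge D(u,v)-2\delta^3\beta-\delta\bar B^2\\&=D(u,v)-5\delta\bar B^2.\end{aligned}$$

Every value of $D$ is at most $\bar B^2$. So the set of $t\in U$ with $D(t,v)\ge D(u,v)-6\delta\bar B^2$ has mass at least $\delta$ under $p_U(u,\cdot)$. This set does not contain $v$, since the threshold is positive. As $(u,v)$ is not exposed, the non-neighbors of $v$ in the set have mass at least $\delta/2$. By (5), there are at least $\delta^4|U|/(12\sqrt n)$ of them. ∎

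*Proof of Lemma 3.4.* Join each $t\in V$ to a ground with conductance $w_t=\lambda+\kappa1_U(t)$, and sample a spanning tree. Let $\pi(u)$ be the last vertex before the ground on the tree path from $u$. Loop erasure keeps the last step of the walk, so $\Pr[\pi(u)=t]=w_t(M_\kappa)_{ut}$. For $u,t\in U$ this is at least $p_U(u,t)$.

Consider the pairs $(u,v)$ with $u\in U$ and $v\in\mathcal N(\pi(u))$. Each exposed pair is among them with probability at least $\delta/2$. Since $w_t\le2\kappa$ and $\kappa M_\kappa1_U\le1$, their expected number is

$$\sum_t|\mathcal N(t)|\,w_t\,(M_\kappa1_U)(t)\le4m.$$

We count these pairs in $O(n)$ time and list them only if there are at most $16m/\delta$. By Markov's inequality, each exposed pair is then listed with probability at least $\delta/4$. With a sampler of error $\delta/20$, this is still at least $\delta/5$. Repeating $O(\delta^{-1}\log n)$ times proves the lemma. ∎

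*Proof of Theorem 3.1.* Start with $U$ equal to a class. Compute $e_U$ with one solve, remove the $\lceil|U|/2\rceil$ vertices with the smallest values, and repeat until $U$ is empty. Doing this for every class produces a family of $O(\delta^{-3}\log n)$ sets. Write $U(u)$ for the set from which $u$ was removed. By Lemma 3.3(1), $e_{U(u)}(u)\le\delta^3$.

List the output of Lemma 3.4 for each set in the family. For each ordered pair of sets $U,U'$ in the family, possibly equal, also list $O(\delta^{-8}n\log n)$ uniform samples from $U\times U'$. All of this takes $O^*(m)$ time.

Let $\{u,v\}$ be the non-edge with the largest value $D^*=D(u,v)$. By Lemma 3.2(3), $12\delta\bar B^2\le0.12\,\varepsilon D^*$. If $(u,v)$ is exposed for $U(u)$, it is listed. Otherwise, Lemma 3.3(2) shows that at least a $\delta^4/(12\sqrt n)$ fraction of the vertices $t\in U(u)$ give non-edges with $D(t,v)\ge D^*-6\delta\bar B^2$.

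If one of these pairs $(v,t)$ is exposed for $U(v)$, it is listed. Otherwise, apply Lemma 3.3(2) to each of them. Then at least a $\delta^8/(144n)$ fraction of $U(u)\times U(v)$ consists of non-edges with $D\ge D^*-12\delta\bar B^2$, and with high probability we sample one.

In every case the list contains a non-edge with $D\ge(1-0.12\,\varepsilon)D^*$. We estimate $D$ within a factor $1\pm\delta$ for each listed non-edge and return the best. Lemma 3.2(1) gives the stated accuracy. ∎

### A.3 Proof of Lemma 4.2

We first record two identities, valid for all nodes. Away from $\partial$ we have $\Delta\Gamma(\cdot,y)=1_y$. Since $k(\cdot,y)=\sum_{w\in V}X_y(w)\Gamma(\cdot,w)-\theta\,\Gamma(\cdot,y)$, it follows that

$$\Delta k(\cdot,y)\ge0\quad\text{at every node other than }y\text{ and }\partial.\tag{6}$$

By (N1), the vector $r_x=X_x-\mathbb E_xX$ equals $(g_T(x,w))_{w\in V}$, so it is nonnegative. Moreover,

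$$k(x,y)-\mathbb E_xk(\cdot,y)=\langle r_x,X_y\rangle-\theta g_T(x,y).\tag{7}$$

Writing $b=b_T$, we obtain

$$F(x,y)-\mathbb E_xF(\cdot,y)=b(x)-\beta\mu_x(\partial)-2\langle r_x,X_y\rangle+2\theta g_T(x,y).\tag{8}$$

Note also that $k\le\beta$ everywhere and that $F(\partial,y)=a(y)\le\beta$.

Write $g_x=g_T(x,x)$. By (N2), $g_T(x,y)\le\min(g_x,g_y)$. The hypothesis of the lemma says that $F(u,v)>4\delta\theta\rho(u,v)$.

*Part 2.* Suppose that $F(t,v)\le0$ for all $t\in T$. Then $\mathbb E_uF(\cdot,v)\le\beta\mu_u(\partial)$, so (8) and (3) give

$$F(u,v)\le b(u)+2\theta g_T(u,v)\le3\delta\theta g_u.$$

By (N3), $\rho(u,v)\ge g_u-g_T(u,v)\ge(1-\delta)g_u$. Hence $F(u,v)\le4\delta\theta\rho(u,v)$, a contradiction.

*Part 1.* If $v\in T$, take $t=v$. Otherwise suppose that $F(t,u)\le0$ and $F(t,v)\le0$ for all $t\in T$. Name the two terminals $x,y$ so that $b(x)\le b(y)$. Then $b(x)\le b(u)\le\delta\theta g_u$.

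Consider the function

$$\psi(z)=F(z,y)-b(z)=a(y)-2k(z,y)+\mathbb E^T_za-\beta\mu^T_z(\partial).$$

Its last two terms are harmonic outside $T\cup\{\partial\}$. By (6), $\Delta\psi\le0$ outside $T\cup\{y,\partial\}$. On $T$ we have $b=0$, so $\psi\le0$ there. Also $\psi(\partial)=a(y)-\beta\le0$ and $\psi(y)=-b(y)$.

Let $p=g_T(x,y)/g_y$, the probability that the walk from $x$ reaches $y$ before $T\cup\{\partial\}$. Applying (N1) to the set $T\cup\{y\}$ gives $\psi(x)\le-p\,b(y)\le-p\,b(x)$. Therefore

$$F(x,y)\le(1-p)b(x)\le\delta\theta(1-p)g_u.$$

By (N3), $\rho(x,y)\ge(g_x-g_T(x,y))+(1-p)g_y$. The right side is at least $(1-p)g_y$. It is also at least $(1-p)(g_x-g_T(x,y))+(1-p)g_T(x,y)=(1-p)g_x$. Since $u$ is $x$ or $y$, we get $F(x,y)\le\delta\theta\rho(x,y)$, a contradiction. ∎

### A.4 Proof of Lemma 4.3

In this subsection, "hot" means $\theta$-hot. Using a sketch of $\Gamma(u,u)=\rho(u,\partial)$, choose $o\in U$ with $\Gamma(o,o)\le2\Gamma(u,u)$ for all $u\in U$. For a set $T$ and a terminal $u\notin T$, define

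$$V_u=\sum_{t\in T\cup\{\partial\}}\mu_u(t)\big(\|X_u-X_t\|^2+\theta\rho(u,t)\big),\qquad W_u=V_u+2\|r_u\|\,\|X_u-X_o\|.$$

Say that $T$ ***clearly covers*** $u$ if (3) holds with $\delta/2$ in place of $\delta$, and in addition $W_u\le204\,\theta g_u/\delta$. Setting $x=y=u$ in (8) gives

$$b_T(u)+2\theta g_u=2\langle r_u,X_u\rangle+\beta\mu_u(\partial)-\mathbb E_uF(\cdot,u).\tag{9}$$

We first show that clear covering is common, and then that it can be tested.

**Lemma A.1.** *Let $S\subseteq U$ with $|S|\ge\max\{8Q/(\delta\theta),\,80|P|/\delta^2\}$. If $S\cup\{o\}$ contains no hot pair, then at least $\delta|S|/20$ of the terminals $u\in S$ are clearly covered by $S\setminus u$.*

*Proof.* For each $u\in S$, take all quantities with respect to $T=S\setminus u$. Let $c_{ut}$ be as in (N4), so that $\beta\sum_uc_{u\partial}\le\beta\lambda n=Q$.

As there are no hot pairs, $\mathbb E_uF(\cdot,u)\le\beta\mu_u(\partial)$. So (9) gives

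$$z_u:=\frac{b_T(u)}{\theta g_u}+2\ \ge\ \frac{2\langle r_u,X_u\rangle}{\theta g_u}\ \ge\ 0.\tag{10}$$

By the symmetry of the conductances, the double sum in the next line vanishes:

$$\sum_{u\in S}\frac{b_T(u)}{g_u}=\sum_{u\in S}\sum_{t\in S\setminus u}c_{ut}\big(a(u)-a(t)\big)+\sum_{u\in S}c_{u\partial}\big(a(u)+\beta\big)\le2Q.$$

The mean of $z_u$ is thus at most $2+\delta/4$. By Markov's inequality, at least a $\delta/10$ fraction of $S$ has $z_u\le2+\delta/2$, that is, $b_T(u)\le\delta\theta g_u/2$.

Next, by (N2), $g_T(u,v)/g_u$ is the probability that the walk from $v$ first meets $S\cup\{\partial\}$ at $u$. For each $v$, these probabilities sum to at most $1$ over $u\in S$. So the fraction of $S$ with $\sum_{v\in P}g_T(u,v)>\delta g_u/2$ is at most $2|P|/(\delta|S|)\le\delta/40$.

The absence of hot pairs also gives $V_u\le2\theta\,\mathbb E_u\rho(u,\cdot)+\beta\mu_u(\partial)$. By Foster's theorem,

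$$\sum_{u\in S}V_u/g_u\le4\theta|S|+Q\le5\theta|S|.$$

So at most a $\delta/40$ fraction of $S$ has $V_u>200\,\theta g_u/\delta$.

At least a $\delta/20$ fraction of $S$ therefore satisfies all three bounds. Let $u$ be such a terminal. By (N2), $r_u/g_u\le X_u/\Gamma(u,u)$ entrywise, since reaching $u$ before $T\cup\{\partial\}$ implies reaching it before $\partial$. Together with (10), this gives

$$\|r_u\|^2\le\frac{g_u\langle r_u,X_u\rangle}{\Gamma(u,u)}\le\frac{4\theta g_u^2}{3\,\Gamma(u,u)}.$$

Since $\{u,o\}$ is not hot, $\|X_u-X_o\|^2\le\theta\rho(u,o)\le3\theta\,\Gamma(u,u)$. Multiplying the two bounds yields $\|r_u\|\|X_u-X_o\|\le2\theta g_u$. Hence $W_u\le204\,\theta g_u/\delta$. ∎

**Lemma A.2.** *Given $T$, we can test all terminals outside $T$ in $O^*(m)$ total time so that, with high probability, every clearly covered terminal passes and every terminal that passes is covered.*

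*Proof.* For a node $x$, let $Y_x$ have one coordinate for each edge $yz$ of the network, equal to $\Gamma(x,y)-\Gamma(x,z)$ times the square root of the conductance of $yz$. Then $\|Y_x-Y_y\|^2=\rho(x,y)$. Also, $\|Y_u-\mathbb E_uY\|^2$ is the energy of the function $g_T(u,\cdot)$, which equals $g_u$.

Sketch both $X$ and $Y$, using fresh randomness and $\eta=\delta^2/10^4$. Each coordinate of a sketch is obtained at all nodes with one solve. For any known function $f$, one solve gives $\mathbb E_uf$ for all $u$. We can therefore evaluate

$$\sum_t\mu_u(t)\|ZX_u-ZX_t\|^2=\|ZX_u\|^2-2\langle ZX_u,\mathbb E_uZX\rangle+\mathbb E_u\|ZX\|^2,$$

its analogue for $Y$, and the sketches of $r_u$ and $Y_u-\mathbb E_uY$. This gives estimates $\tilde g_u$ and $\tilde W_u$ that are correct within a factor $1\pm\eta$.

Three more solves give $\mu_u(\partial)$, $\sum_{v\in P}g_T(u,v)$ and $\langle r_u,X_o\rangle=\sum_{w\in V}g_T(u,w)X_o(w)$ for all $u$. In (9), write

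$$\langle r_u,X_u\rangle=\langle r_u,X_o\rangle+\langle r_u,X_u-X_o\rangle,$$

and use the sketches for the last inner product, for $g_u$, and for $\mathbb E_uF(\cdot,u)$. The resulting estimate $\tilde b_u$ satisfies

$$|\tilde b_u-b_T(u)|\le\eta\,(W_u+2\theta g_u).$$

Let $u$ pass if

$$\tilde W_u\le250\,\theta\tilde g_u/\delta,\qquad\tilde b_u\le\tfrac34\delta\theta\tilde g_u,\qquad\sum_{v\in P}g_T(u,v)\le\tfrac34\delta\tilde g_u.$$

If $u$ passes or is clearly covered, then $W_u\le251\,\theta g_u/\delta$, so the error in $\tilde b_u$ is at most $0.03\,\delta\theta g_u$. Both claims follow. Since a terminal is a leaf of conductance $2$, we have $g_u\ge1/2$, so all three comparisons have inverse-polynomial slack. ∎

*Proof of Lemma 4.3.* Let $N=\lceil\max\{2,\,8Q/(\delta\theta),\,80|P|/\delta^2\}\rceil$. Start with $A=U$ and $T^*=\emptyset$, and perform $O(\delta^{-1}\log n)$ rounds of the following form.

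- If $|A|\le N$, add $A$ to $T^*$ and stop.
- Otherwise, choose a uniformly random $N$-element set $T\subseteq A$ and add it to $T^*$. Remove from $A$ both $T$ and all terminals that pass the test of Lemma A.2.

The bounds on the running time and on $|T^*|$ are immediate. For correctness, we may assume that $\{o\}\times U$ has no hot pair. We may also analyze a run in which any error of the test is corrected, since with high probability it coincides with the actual run.

Let $\Psi$ be $0$ once the procedure has stopped or some sample has contained a hot pair, and let $\Psi=|A|$ otherwise. Consider a round with $|A|>N$, and draw $u$ uniformly from $A\setminus T$. Given $S=T\cup\{u\}$, the element $u$ is uniform in $S$.

If $S$ contains a hot pair, then so does $T$ with probability at least $1-2/(N+1)\ge1/3$. If not, Lemma A.1 shows that $u$ is removed with probability at least $\delta/20$. So each round multiplies the expectation of $\Psi$ by at most $1-\delta/20$. With high probability $\Psi=0$ at the end, which gives one of the two alternatives. ∎

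### A.5 Proof of Lemma 4.4

Here we use the original vertices rather than their terminals. Since $\rho(u',v')=\rho(u,v)+1$, a pair is $\theta$-hot exactly when $F(u,v)>\theta$.

For $u\in S$, let $f(u)=\max_{v\in S}F(u,v)$ and $h(u)=f(u)-a(u)$. By hypothesis $f(u)>\theta$, so the maximum is attained at some $v(u)\neq u$. Suppose that every pair $\{u,v(u)\}$ is an edge.

Fix $u$, let $v=v(u)$, and take $T=S\setminus u$. Then $g_T(u,v)=0$, so (7) gives $k(u,v)\ge\mathbb E_uk(\cdot,v)$. In terms of the conductances of (N4), this says

$$\sum_{t\in S\setminus u}c_{ut}\big(k(t,v)-k(u,v)\big)\le c_{u\partial}\,k(u,v)\le\beta c_{u\partial}.$$

The definitions give

$$2\big(k(t,v)-k(u,v)\big)=h(u)-h(t)+\big(f(t)-F(t,v)\big).$$

The last bracket is always nonnegative. For $t=v$ it equals $f(v)>\theta$, and $c_{uv}\ge1$ because $\{u,v\}$ is an edge. Hence

$$\theta+\sum_{t\in S\setminus u}c_{ut}\big(h(u)-h(t)\big)<2\beta c_{u\partial}.$$

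Now sum over $u\in S$. The terms involving $h$ cancel by symmetry, leaving $\theta|S|<2Q$. This is a contradiction. ∎

### A.6 Proof of Theorem 4.1

By (1), which is Theorem 4.1 of Black et al. (2023), it suffices to approximate the largest score of a non-edge. If $\bar R<\delta$, then $B_{u,v}^2/(1+\delta)\le s(u,v)\le B_{u,v}^2$ for all pairs, and Theorem 3.1 gives the result. Assume from now on that $\bar R\ge\delta$.

*Running time.* Since $\bar R\le3n$, there are $O(\delta^{-1}\log n)$ thresholds. Cauchy–Schwarz gives $R_{u,v}\le\sqrt2\,B_{u,v}$, so $\bar B\ge\bar R/(3\sqrt2)$. For every threshold,

$$\frac Q\theta\le\frac{400\sqrt n\,(1+\bar R)}{\delta\bar B}=O(\sqrt n/\delta^2).$$

Step 2 therefore lists $O^*(n)$ pairs. If Step 3 is reached, then $H$, $T_1$ and $T_2$ all have size $O^*(\sqrt n)$, so Step 4 also lists $O^*(n)$ pairs. The total time is $O^*(m)$.

*Correctness.* We claim that if some non-edge $\{u,v\}$ is $(1+4\delta)^2\theta$-hot, then the pairs listed for $\theta$ include a $(1-\delta)\theta$-hot non-edge.

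Every $\theta$-hot edge is flagged, and every flagged edge is $(1-\delta)\theta$-hot. If $|H|\ge N_0$, the claim follows from Lemma 4.4 with threshold $(1-\delta)\theta$. Otherwise, note that every $\theta$-hot pair with an end in $U$ is a non-edge. So we are done if either sieve has the first outcome of Lemma 4.3. We are also done if $u,v\in H$.

In the remaining case, both sieves have the second outcome and, say, $u\in U$. Put $\theta_1=(1+4\delta)\theta$ and $P=H\cup T_1$. There is a $\theta_1$-hot pair $\{x,y\}$ with $x\in U$ and $y\in P$:

- If $v\in H$, take $(x,y)=(u,v)$.
- If $v\in U$ and $u\in T_1$, take $(x,y)=(v,u)$.
- If $v\in U$ and $u\notin T_1$, then a subset of $T_1$ covers $u$ at threshold $\theta_1$, and Lemma 4.2(1) supplies the pair.

If $x\in T_2$, then $\{x,y\}$ is listed. Otherwise a subset of $T_2$ covers $x$ at threshold $\theta$ with $P$ protected. Lemma 4.2(2) then gives $t\in T_2$ such that $\{t,y\}$ is $\theta$-hot, and this pair is listed. Either way, the listed pair is $\theta$-hot and has an end in $U$. This proves the claim.

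Let $\hat s^*$ be the largest value of $\hat s$ on a non-edge. Lemma 3.2 gives $2\theta_0\le\hat s^*\le\bar B^2$, so some threshold satisfies

$$(1+4\delta)^2\theta<\hat s^*\le(1+\delta)(1+4\delta)^2\theta.$$

By the claim, the list contains a non-edge with $\hat s\ge(1-11\delta)\hat s^*$. Passing to $s$ by (2), and estimating scores within a factor $1\pm\delta$, we return a non-edge whose score is at least $1-20\delta\ge1-\varepsilon$ times the best. ∎

### A.7 Proof of Theorem 5.1

We use the following theorem of Williams (2005). Under SETH, for every $\gamma'>0$ there is a constant $c$ such that this problem has no $O(N^{2-\gamma'})$-time algorithm: given two lists containing $N$ subsets in total of a universe of size $d\le c\log N$, decide whether some set in the first list is disjoint from some set in the second.

*The graph.* Let $\ell=d+10$. Give each list its own block of $\ell$ new elements, and pad each set to size $\ell$ with an initial segment of that block. Two sets from the same list now intersect, while intersections across the lists are unchanged. Add unused elements until the universe $C$ has size $10\ell$.

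The graph has one vertex for each element of $C$ and one vertex for each set, joined to its elements. It also has $K=10\ell(N+\ell)$ *filler* vertices, each joined to all of $C$. It is connected and has $m=O(N\log^2N)$ edges.

*Potentials.* For $w\notin C$, let $x_w\in\mathbb R^C$ be the uniform distribution on $\mathcal N(w)$, and let $\iota_w=1/|\mathcal N(w)|$. For $w\in C$, let $x_w=1_w$ and $\iota_w=0$.

The Schur complement $\Lambda$ of $L$ onto $C$ is the sum, over $w\notin C$, of the orthogonal projections onto the mean-zero vectors supported on $\mathcal N(w)$. Its eigenvalues on mean-zero vectors therefore lie in $[K,K+N]$.

For $u\ne v$, put

$$z=x_u-x_v,\qquad\phi=\Lambda^+z,\qquad\tau=z^T\phi,\qquad h(w)=x_w^T\phi .$$

Substitution shows that $\Phi=h+\iota_u1_u-\iota_v1_v$ solves $L\Phi=1_u-1_v$. Hence $R_{u,v}=\iota_u+\iota_v+\tau$, and $B_{u,v}$ is the norm of $\Phi$ after its mean is subtracted. Since $h$ vanishes on fillers and $\|\phi\|^2\le\tau/K$,

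$$\frac{\|z\|^2}{K+N}\le\tau\le\frac{\|z\|^2}K\le\frac2K,\qquad\|h\|^2\le\Big(1+\frac N\ell\Big)\frac\tau K=\frac\tau{10\ell^2}.\tag{11}$$

*Scores.* Let $s_0=2/(\ell(\ell+2))$, which is at least $5/(3\ell^2)$. If at most one of $u,v$ is a set vertex, then

$$B_{u,v}\le\sqrt{\ell^{-2}+(10\ell)^{-2}}+\|h\|\le1.02/\ell,$$

so $s(u,v)\le B_{u,v}^2\le1.05/\ell^2$.

Now let $u,v$ be set vertices, which always form a non-edge. Suppose their sets share $\ell-q$ elements, so that $\|z\|^2=2q/\ell^2$. Since $h(u)-h(v)=\tau$, we have

$$B_{u,v}^2=\frac2{\ell^2}+\Big(\frac2\ell+\xi\Big)\tau\quad\text{with }0\le\xi\le\frac1{10\ell^2},\qquad s(u,v)=s_0+\tau\cdot\frac{2/\ell-s_0+\xi}{1+2/\ell+\tau}.$$

Note that $2/\ell-s_0\ge1/\ell$, and define

$$\alpha=\frac{2\,(2/\ell-s_0)}{(1+2/\ell)\,\ell^2K}\ \ge\ \frac5{3\ell^3K}.$$

By (11), $s(u,v)-s_0$ is at most $\alpha q(1+\ell\xi)$ and at least $\alpha q(1-N/K)(1-\tau)$. Both factors are within $1/(10\ell)$ of $1$, so

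$$|s(u,v)-s_0-\alpha q|\le\alpha/10.$$

Disjoint pairs are exactly those with $q=\ell$. If one exists, its score exceeds that of every other kind of pair by at least $0.8\,\alpha$. All scores are at most $3/\ell^2$, so the relative gap is at least $0.4/(\ell K)$. This is greater than $n^{-2}$, because $n\ge K\ge10\ell$.

A $(1-n^{-2})$-approximate best non-edge is therefore a pair of disjoint sets whenever one exists. An $O(m^{2-\gamma})$-time algorithm would thus contradict Williams's theorem with $\gamma'=\gamma/2$.

The same argument applies to $B_{u,v}^2$. Indeed, for two set vertices, (11) gives $|B_{u,v}^2-2/\ell^2-\alpha'q|\le\alpha'/10$ with $\alpha'=4/(\ell^3K)$. ∎
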